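# A Counting Proof of the Privacy Guarantees for Iterative Data Sanitization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Vorobeychik, Li, and Malin characterized the locally optimal policies for redacting data with classifiers, and bounded the advantage that such policies leave an attacker over random inspection. This note proves the characterization and the resulting guarantees in a few lines, without auxiliary lemmas. The idea is to count the inspections that the attacker must waste, which avoids computing the attacker's utility. The proof gives the same constants, drops a hypothesis on the quality of the attacker's classifier, and holds for every order of inspection rather than on average. It also yields the finite sample bounds, under the assumptions used in their original derivation.

**Index Terms**—Data sanitization, local optimality, cost-sensitive classification, lift

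## 1 INTRODUCTION

Classifiers that remove identifiers from text make mistakes, and a recipient can train another classifier to look for what was missed. Li, Vorobeychik, Li, and Malin [1] proposed that the publisher run this attack first, delete whatever it flags, and repeat until deletion no longer pays. The resulting policy is called a *local optimum*.

Their primary result [1, Theorem 2] characterizes local optima, and two privacy guarantees are built on it. One bounds the number of identifiers that the attacker's classifier flags [1, Theorem 3]. The other bounds the advantage of a large-budget attacker over random inspection [1, Theorem 4]. The original proofs pass through three lemmas: a decomposition of sets of errors, and two calculations with rational functions of the attacker's confusion matrix.

Theorem 1 below proves all three results together. It rests on one observation: *an attacker who inspects every flagged instance inspects every false positive*. This alone caps the fraction of inspections that succeed, however the rest of the budget is spent.

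## 2 RELATED WORK

### Guarantees for Iterative Sanitization

The model, the algorithm, and the bounds are due to Li et al. [1], extending their conference paper [2]. My comparison is with the journal version, and I know of no simpler published proof.

Their characterization rests on the same identity as mine, equation (2), which is read here directly from the loss function. The substantive change concerns the advantage bound. They compute the attacker's expected utility with negatives inspected first and with positives inspected first [1, Lemmas 2 and 3], and then estimate the second expression. The proof below needs neither computation, nor the sign condition that both use.

### Cost-Sensitive Classification and Lift

Comparing a ratio of counts with a ratio of error costs is the standard decision rule of cost-sensitive classification [3]. The attacker's advantage is what the data mining literature calls *lift*: the hit rate in a selected set divided by the hit rate in the whole population [4]. Both viewpoints are borrowed here, but no result from either literature is assumed.

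## 3 MODEL

The setting is that of [1]. A set $X$ of $n$ instances is partitioned into sensitive instances $S$ and non-sensitive instances $N$, with $|S|=\alpha n$. A classifier $h:X\to\{0,1\}$ *flags* $x$ if $h(x)=1$. Both parties choose classifiers from a class $\mathcal H$. Table 1 collects the notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $P$ | the published instances |
| $\sigma$ | number of sensitive instances in $P$ |
| $\nu=(1-\alpha)n$ | number of non-sensitive instances in $X$ |
| $L>0$ | loss from publishing a sensitive instance |
| $C>0$ | loss from deleting a non-sensitive instance |
| $h_A$ | the attacker's classifier |
| $TP_A,\ FP_A$ | numbers of sensitive and non-sensitive instances of $P$ flagged by $h_A$ |
| $FN_A,\ TN_A$ | numbers of sensitive and non-sensitive instances of $P$ not flagged by $h_A$ |

### Threat Model

The attacker chooses a classifier $h_A\in\mathcal H$ with the fewest errors on $P$ and inspects a set $I\subseteq P$ of $B\ge1$ instances. A budget larger than $|P|$ is truncated to $|P|$. Flagged instances are inspected first, and the order is otherwise arbitrary. The utility of this attack and the expected utility of $B$ uniformly random inspections are, respectively,

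$$U_A^*=L\,|I\cap S|,\qquad U_A=LB\,\frac{\sigma}{|P|}.$$

Their ratio is defined when $\sigma\ge1$. If $\sigma=0$, there is nothing to find.

The calculations in [1] average $U_A^*$ over a uniformly random order within the flagged and unflagged groups. A bound valid for every order also bounds this average.

### Data Publisher Model

The publisher chooses a finite set $H\subseteq\mathcal H$ and releases the set $P$ of instances that no member of $H$ flags. The loss is

$$T(H)=L\,|S\cap P|+C\,|N\setminus P|.\tag{1}$$

The algorithm *GreedySanitize* of [1] starts from $H=\emptyset$. It repeatedly learns a classifier on the remaining training data and adds it to $H$, for as long as doing so strictly lowers the training loss.

## 4 PRIVACY GUARANTEES BY COUNTING

### Analysis of Local Optima

**Definition 4.1** ([1]). The set $H$ is a *local optimum* if $T(H\cup\{h_A\})\ge T(H)$.

Parts (a), (b), and (c) of the following theorem correspond to Theorems 2, 3, and 4 of [1].

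**Theorem 1.**

*(a) $H$ is a local optimum if and only if $TP_A=0$ or $FP_A/TP_A\ge L/C$.*

*(b) At a local optimum, $TP_A\le \frac CL(1-\alpha)n$.*

*(c) At a local optimum with $TP_A\ge1$, every budget $B\ge TP_A+FP_A$ and every admissible order of inspection give*

$$\frac{U_A^*}{U_A}\le\frac{(1-\alpha)n+1}{1+L/C}.$$

*Proof.* Adding $h_A$ to $H$ deletes exactly the instances of $P$ that $h_A$ flags. By (1), each sensitive one saves $L$ and each non-sensitive one costs $C$, so

$$T(H\cup\{h_A\})-T(H)=C\cdot FP_A-L\cdot TP_A.\tag{2}$$

Local optimality therefore means $FP_A\ge (L/C)\,TP_A$. This is (a), and (b) follows because $FP_A\le\nu$.

For (c), the inspected set contains at most $\sigma$ sensitive instances, and it contains all $FP_A$ false positives. Its sensitive fraction is thus at most $\sigma/(\sigma+FP_A)$. The sensitive fraction of $P$ is at least $\sigma/(\sigma+\nu)$. Dividing,

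$$\frac{U_A^*}{U_A}\le\frac{\sigma+\nu}{\sigma+FP_A}\le\frac{1+\nu}{1+FP_A},\tag{3}$$

where the second inequality is equivalent to $(\sigma-1)(\nu-FP_A)\ge0$. Finally, $FP_A\ge L/C$ by (a), since $TP_A\ge1$. $\square$

The proof never uses the optimality of $h_A$, so it applies to any classifier whose addition would not lower the loss. Equation (2) also shows that GreedySanitize terminates, because each classifier it adds deletes at least one sensitive training instance.

**The case $TP_A=0$.** Theorem 4 of [1] is stated with the hypothesis

$$TP_A\,TN_A\ge FP_A\,FN_A.\tag{4}$$

Its proof also divides by $TP_A$, the case $TP_A=0$ having been set aside in the preceding discussion. Part (c) makes this restriction explicit and discards (4).

The remaining case can be settled exactly. If $TP_A=0$ and the ratio is defined, then $FN_A=\sigma\ge1$, so (4) forces $FP_A=0$. Nothing is flagged, the randomly ordered attack of [1] coincides with the baseline, and the ratio of expected utilities is $1$. The bound then holds if and only if $L/C\le\nu$. Thus Theorem 4 of [1] is recovered in every case in which it is true.

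**Example 1.** The restriction cannot be omitted. Take one sensitive and two non-sensitive instances, let $\mathcal H$ consist of the two constant classifiers, and let $L=5C$. For $H=\emptyset$, the most accurate classifier flags nothing. Hence $H$ is a local optimum and (4) holds. The ratio of expected utilities is $1$, while the bound would be $1/2$.

**Example 2.** The bound in (c) is attained. Let $L/C$ be an integer at most $\nu$, and let $X$ contain one sensitive instance. Let the only classifier in $\mathcal H$ flag that instance and $L/C$ others. Then $H=\emptyset$ is a local optimum. With $B=1+L/C$, the utilities are $U_A^*=L$ and $U_A=L(1+L/C)/(1+\nu)$.

### Finite Sample Bounds

Inequality (3) uses only $\sigma\ge1$ and $B\ge TP_A+FP_A$. Any lower bound on $FP_A$ therefore bounds the attacker's advantage, including one obtained from a sample.

Let $P\neq\emptyset$, and suppose that GreedySanitize stops with $m\ge1$ training instances remaining. Let $\hat h_A\in\mathcal H$ be the last classifier it learns, which minimizes the error on those instances. Hats denote its counts on them. Consider the error comparison

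$$\frac{\widehat{FP}_A+\widehat{FN}_A}{m}\le\frac{FP_A+FN_A}{|P|}+\lambda\tag{5}$$

and, for constants $p,q,r,s>0$, the conditions

$$\widehat{FP}_A\le p\,\widehat{FN}_A,\qquad \widehat{TP}_A\ge qm,\qquad FP_A\ge s\,FN_A,\qquad TP_A\le r|P|.\tag{6}$$

Put

$$\kappa=\frac{(1+1/p)\,q\,L/C-\lambda}{r\,(1+1/s)},$$

and assume, as in [1], that $\kappa\ge0$.

**Theorem 2.** *If (5) and (6) hold at termination, then*

$$\kappa\,TP_A\le FP_A\le(1-\alpha)n.$$

*If also $\sigma\ge1$, $B\ge TP_A+FP_A$, and either $TP_A\ge1$ or (4) holds, then*

$$\frac{U_A^*}{U_A}\le\frac{(1-\alpha)n+1}{1+\kappa}.$$

*Moreover, suppose that, given $P$ and $h_A$, the remaining training instances are independent uniform draws from $P$. Then for $0<\delta<1$ and $\lambda\ge\sqrt{\ln(1/\delta)/(2m)}$, inequality (5) holds with probability at least $1-\delta$.*

The proof is in Appendix A. With $|P|=m$, these are the bounds of Lemma 4 and Theorems 5 and 6 of [1]. There, (5) is taken from learning theory, with a larger $\lambda$ that depends on the VC dimension. Two qualifications apply, neither of which affects Theorem 1.

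First, the body of [1] states the conditions on $q$ and $r$ with $\widehat{TN}_A$ and $TN_A$ in place of the sample size, whereas its appendix uses the form (6). I follow the appendix, because the other form does not suffice. To see this, take $L=C$, and let $(TP,FP,FN,TN)$ equal $(2,2,1,0)$ in training and $(1,1,2,1)$ on $P$. The stopping rule holds, as does (5) for any $\lambda\ge0$. The other form then permits $p=2$, $s=1/2$, $r=1$, and any $q$. This makes $\kappa$ arbitrarily large, although $FP_A/TP_A=1$.

Second, independence is an idealization when the training data have been filtered by classifiers fitted to those same data. It is exact for a single stopping test on fresh labeled draws from $P$. I do not prove (5) for adaptively reused data, and neither does [1]. The first two assertions of Theorem 2 are deterministic and apply however (5) is obtained.

## 5 CONCLUSION

The guarantees for locally optimal sanitization follow from two counts. The publisher stops exactly when the attacker's classifier has at least $L/C$ false positives per true positive, and a large-budget attacker must inspect all of those false positives. These facts give the bounds of [1] without a formula for the attacker's expected utility or any assumption about how ties are ordered.

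## REFERENCES

[1] B. Li, Y. Vorobeychik, M. Li, and B. Malin, "Scalable iterative classification for sanitizing large-scale datasets," *IEEE Transactions on Knowledge and Data Engineering*, vol. 29, no. 3, 2017.

[2] B. Li, Y. Vorobeychik, M. Li, and B. Malin, "Iterative classification for sanitizing large-scale datasets," in *IEEE International Conference on Data Mining*, 2015.

[3] C. Elkan, "The foundations of cost-sensitive learning," in *International Joint Conference on Artificial Intelligence*, 2001.

[4] G. Piatetsky-Shapiro and B. Masand, "Estimating campaign benefits and modeling lift," in *ACM International Conference on Knowledge Discovery and Data Mining*, 1999.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.

## APPENDIX A: PROOF OF THEOREM 2

*Proof.* By (2) applied to the training data, termination gives $\widehat{FP}_A\ge(L/C)\widehat{TP}_A\ge(L/C)qm$. Hence (5) and (6) yield

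$$\Big(1+\frac1s\Big)\frac{FP_A}{|P|}\ \ge\ \frac{FP_A+FN_A}{|P|}\ \ge\ \frac{\widehat{FP}_A+\widehat{FN}_A}{m}-\lambda\ \ge\ \Big(1+\frac1p\Big)q\frac LC-\lambda.$$

Therefore $FP_A\ge\kappa r|P|\ge\kappa\,TP_A$. Together with $FP_A\le\nu$, this proves the first assertion.

For the second, by (3) it suffices to show that $FP_A\ge\kappa$. This is immediate if $TP_A\ge1$. If $TP_A=0$, then (4) and $FN_A=\sigma\ge1$ force $FP_A=0$. The inequality $FP_A\ge\kappa r|P|$ then forces $\kappa=0$.

For the third, use the standard comparison of an empirical minimizer with a fixed classifier. The training error rate of $\hat h_A$ is at most that of $h_A$. The latter is an average of $m$ independent $\{0,1\}$-valued variables with mean $(FP_A+FN_A)/|P|$. Hoeffding's inequality [5] states that an average of $m$ independent $[0,1]$-valued variables exceeds its mean by more than $\lambda>0$ with probability at most $e^{-2m\lambda^2}$. For the stated $\lambda$, this is at most $\delta$. $\square$
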